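# ON COMPLETE EFFICIENCY IN VECTOR OPTIMIZATION. LOWER BOUNDS AND EXTREMAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Giannessi, Mastroeni and Pellegrini characterized the vector problems whose feasible points are all efficient by the vanishing of a scalar maximum, and suggested using its value as a "width". We study how small this value can be for $\ell$ objectives $f_i$, under the Pareto order, when every $f_i-\|\cdot\|^2$ is convex and the weights are positive with sum 1. On a centrally symmetric compact convex set the infimum is a squared Gelfand width, up to a factor 2. On the simplex with $n$ vertices, for fixed $\ell$ and fixed weights, it tends to 1 as $n\to\infty$, just as for one objective. In contrast, the infimum of the analogous value for the weak problem lies between $1/(\ell+1)$ and $2/\ell$ for every $n>\ell$. This follows from a construction of smooth, convex, completely efficient problems on the simplex. For odd $\ell<n$ their outcomes determine the feasible point within any distance greater than $2/\sqrt{\ell+1}$, and this constant is optimal.

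**KEY WORDS.** Vector optimization, complete efficiency, scalarization, strong convexity, Gelfand width.

**AMS Classification:** 90C29, 41A46, 52A41

## 1. INTRODUCTION

A Vector Optimization Problem (for short, VOP) is *completely efficient* iff every feasible point is a vector minimum point (for short, v.m.p.). The notion was studied by Weidner [14] and Benson [3]. In [6, (2.15)], Giannessi, Mastroeni and Pellegrini characterize it by the vanishing of the largest weighted gain obtainable by passing from a feasible point to one which dominates it. They suggest that a positive value of this gain might measure the width of the set of v.m.p. within the feasible region.

The present paper asks how far that characterization can be made quantitative. A normalization is needed, since the gain is homogeneous in the objectives, and we use strong convexity. Under this assumption, merit functions of this kind bound the distance from the set of v.m.p. [13]. For smooth unconstrained problems that set is the image of an $(\ell-1)$–dimensional simplex, $\ell$ being the number of objectives [7]. These facts give no lower bound on the gain, since the set of v.m.p. may be arbitrarily dense (Example 1). We know of no earlier estimate of the least possible gain.

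Sect. 2 treats centrally symmetric feasible regions. The lower bound there adapts Bakhvalov's argument [2] on optimal recovery, where nonsymmetric sets are known to behave differently [11]. Sect. 3 contains the main lower bound: on a simplex of large dimension, a fixed number of objectives is asymptotically no better than one. Sect. 4 contains the main construction: completely efficient convex problems whose outcomes locate the feasible point with an accuracy independent of the dimension. Sect. 5 deduces that the bound of Sect. 3 fails for the weak problem. Sect. 6 shows that the construction is impossible with analytic or piecewise affine objectives.

The ordering cone is always $\mathbb R^\ell_+$.

## 2. THE WIDTH OF A VOP

Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:K\to\mathbb R^\ell$ be continuous. Norms are Euclidean, inequalities between vectors are componentwise, $\operatorname{ri}$ denotes relative interior, and $\mathbf 1:=(1,\dots,1)\in\mathbb R^\ell$. A point $y\in K$ is a v.m.p. iff $x\in K$ and $f(x)\le f(y)$ imply $f(x)=f(y)$.

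Fix $p\in\mathbb R^\ell$ with $p_0:=\min_i p_i>0$ and $\sum_i p_i=1$. The *width* is the maximum which appears in [6, (2.15)]:

$$\omega_p(f):=\max\{\langle p,f(y)-f(x)\rangle:\ x,y\in K,\ f(x)\le f(y)\}.\tag{2.1}$$

It is the largest decrease, over all starting points $y$, achieved by the scalarized problem [6, (8.3)]:

$$\min\ \langle p,f(x)\rangle,\quad\text{s.t. } x\in K,\ f(x)\le f(y).\tag{2.2}$$

We will also use

$$\omega_0(f):=\max_{x,y\in K}\min_i\,[f_i(y)-f_i(x)],\qquad \rho(f):=\max\{\|x-y\|:\ x,y\in K,\ f(x)\le f(y)\}.$$

Clearly $0\le\omega_0\le\omega_p$. The number $\omega_0$ is the maximum of the merit function of [13], and vanishes iff every point is a weak v.m.p. For a completely efficient problem, $\rho$ is the largest distance between two points with the same outcome.

Let $\mathcal F_\ell(K)$ be the class of continuous $f:K\to\mathbb R^\ell$ such that every $f_i-\|\cdot\|^2$ is convex. For such an $f$ and $x\in\operatorname{ri}K$, subgradients give a matrix $G$ with

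$$f(y)\ge f(x)+G(y-x)+\|y-x\|^2\mathbf 1,\quad\forall y\in K.\tag{2.3}$$

Moreover, the solution $x$ of (2.2) is a v.m.p., and strong convexity gives $\|x-y\|^2\le\omega_p(f)$. Thus a small width forces the v.m.p. to be nearly dense in $K$.

Now, introduce the Gelfand widths, in the diameter form:

$$c_j(K):=\inf_L\ \max\{\|x-y\|:\ x,y\in K,\ x-y\in L\},$$

where $L$ runs over the subspaces of codimension at most $j$. For the cross–polytope $Q_n:=\{x:\sum_k|x_k|\le1\}$, the theorem of Kashin, Garnaev and Gluskin [5,10] states that, up to absolute positive factors,

$$c_j(Q_n)^2\asymp\min\Big\{1,\frac{1+\log(n/j)}{j}\Big\},\qquad 1\le j<n.\tag{2.4}$$

**Theorem 1.** (i) We have $\inf_{\mathcal F_\ell(K)}\omega_p\le\frac12c_{\ell-1}(K)^2$.

(ii) If $K=-K$, then $\omega_p(f)\ge\omega_0(f)\ge\frac14c_{\ell-1}(K)^2$ for every $f\in\mathcal F_\ell(K)$.

**Proof.** (i) Let $r>c_{\ell-1}(K)/\sqrt2$. By Jung's theorem there is a subspace $L$, of codimension at most $\ell-1$, such that every section of $K$ parallel to $L$ lies in a ball of radius less than $r$. Write $x=u+z$ with $u\in L$, $z\in L^\perp$. By compactness, the centre used for one section serves, with radius $r$, for the neighbouring ones. A partition of unity then gives a smooth $g:L^\perp\to L$ with $\|u-g(z)\|\le r$ on $K$. For $\eta>0$ set

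$$f_0(x):=(1+\eta)\|u-g(z)\|^2+M\|z\|^2.\tag{2.5}$$

The $uu$–block of the Hessian is $2(1+\eta)I$, so $f_0-\|\cdot\|^2$ is convex on $K$ if $M$ is large.

Take an injective linear map $B:L^\perp\to p^\perp$ and set $f(x):=f_0(x)\mathbf 1+NBz$. Every nonzero element of $p^\perp$ has a positive component. Hence $f(x)\le f(x')$ implies $\|z-z'\|=O(1/N)$, and then

$$\langle p,f(x')-f(x)\rangle=f_0(x')-f_0(x)\le(1+\eta)r^2+O(1/N).$$

Let $N\to\infty$, and then $\eta\to0$.

(ii) Take $G$ as in (2.3) at $x=0$. The subspace $L:=\{v:Gv\in\mathbb R\mathbf 1\}$ has codimension at most $\ell-1$. By symmetry, there is $v\in K\cap L$ with $\|v\|\ge c_{\ell-1}(K)/2$, and its sign can be chosen so that $Gv\ge0$. Then $f(v)-f(0)\ge\|v\|^2\mathbf 1$. □

**Example 1.** Let $K$ be the unit ball, $n\ge2$, $\ell=2$, and write $x=(z,u)\in\mathbb R\times\mathbb R^{n-1}$. Take any finite $Y\subset K$ whose points have distinct first coordinates, and a polynomial map $g$ whose graph contains $Y$. With $f_0$ given by (2.5), set $f:=(f_0+3Mz,\ f_0-3Mz)\in\mathcal F_2(K)$.

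If $y=(z',u')\in Y$ and $f(x)\le f(y)$, then $f_0(x)+3M|z-z'|\le Mz'^2$. Since $z'^2-z^2\le2|z-z'|$, this forces $x=y$. Hence the set of v.m.p. contains $Y$ and may be arbitrarily dense. Yet $\omega_p(f)\ge1$ by Theorem 1, and 1 is the width for the single objective $\|x\|^2$, which has only one minimum point.

## 3. A LOWER BOUND ON THE SIMPLEX

Let $T_n:=\{x\in\mathbb R^n_+:\sum_kx_k=1\}$, with vertices $e^1,\dots,e^n$ and barycentre $\bar e$. The objective $\|x\|^2$, repeated $\ell$ times, has width $1-1/n$. We will show that for large $n$ no element of $\mathcal F_\ell(T_n)$ does appreciably better.

Set $d(x,y):=\|f(x)-f(y)\|$. We say that $f$ is *$\kappa$–regular* on a set $X$ iff, for every $x\in X$, there is a linear map $A_x:\mathbb R^n\to\mathbb R^\ell$ such that

$$\|A_x(y-x)\|\le\kappa\,(1+d(x,y)),\qquad d(x,y)\le\kappa\,(1+\|A_x(y-x)\|),\qquad\forall y\in X.\tag{3.1}$$

No bound on $A_x$, and no continuity with respect to $x$, is required.

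**Lemma 1.** Let $n\ge2\ell$, $0<\varepsilon<1$, $f\in\mathcal F_\ell(T_n)$ and $\omega_p(f)\le1$. Then $f$ is $\kappa$–regular on $X:=(1-\varepsilon)T_n+\varepsilon\bar e$, with $\kappa=9\ell/(\varepsilon p_0)^2$.

**Proof.** Fix $x\in X$ and take $G$ as in (2.3). The polytope $\{z\in T_n:G(z-\bar e)\in\mathbb R\mathbf 1\}$ contains $\bar e$, so it has a vertex $z$ with $G(z-\bar e)\ge0$. It is defined by $z\ge0$ and $\ell$ equations, so this vertex has at most $\ell$ nonzero coordinates. Hence $\|z-\bar e\|^2\ge1/\ell-1/n\ge1/(2\ell)$. By (2.3), the point $\hat x:=x+\varepsilon(z-\bar e)\in T_n$ satisfies

$$f(\hat x)\ge f(x)+\beta\mathbf 1,\qquad\beta:=\varepsilon^2/(2\ell).$$

Consider the minimization of $\langle p,f(y)-f(x)\rangle$ over the $y\in T_n$ with $f(y)\le f(x)+\beta\mathbf 1$. Every such $y$ satisfies $f(y)\le f(\hat x)$, so the minimum is at least $-\omega_p(f)\ge-1$. Since $x$ is a Slater point, there is a multiplier $\mu\ge0$ with

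$$\langle p+\mu,f(y)-f(x)\rangle-\beta\textstyle\sum_i\mu_i\ge-1,\quad\forall y\in T_n.$$

At $y=x$ this gives $\sum_i\mu_i\le1/\beta$. Thus $\theta^x:=p+\mu$ fulfils

$$\theta^x\ge p_0\mathbf 1,\qquad\textstyle\sum_i\theta_i^x\le S:=3\ell/\varepsilon^2,\qquad\langle\theta^x,f(y)-f(x)\rangle\ge-1\quad\forall y\in T_n.\tag{3.2}$$

The conjugate of a sum of proper convex functions with a common domain is the attained infimal convolution of their conjugates [12, Theorem 16.4]. Apply this at the origin to the functions $\theta^x_if_i$. We obtain an affine map $a:\mathbb R^n\to\mathbb R^\ell$ with $a\le f$ on $T_n$ and $\langle\theta^x,a\rangle\equiv\min_{T_n}\langle\theta^x,f\rangle$.

Let $A_x$ be the linear part of $a$, and let $r:=f-a\ge0$. By (3.2), $\langle\theta^x,r(y)\rangle\le1+Sd(x,y)$, whence $\|r(y)\|\le(1+Sd(x,y))/p_0$. The first inequality of (3.1) now follows from

$$f(y)-f(x)=A_x(y-x)+r(y)-r(x).\tag{3.3}$$

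For the second, let $y\in X$ and $\lambda:=\|A_x(y-x)\|+1/p_0$. By (3.3), $v:=f(y)-f(x)+\lambda\mathbf 1\ge0$. By (3.2), with $x$ and $y$ interchanged, $\langle\theta^y,v\rangle\le1+S\lambda\le2S\lambda$. Therefore

$$d(x,y)\le\|v\|+\sqrt\ell\,\lambda\le3S\lambda/p_0\le\kappa\,(1+\|A_x(y-x)\|).\qquad\square$$

The range of $f$ may be arbitrarily large, so the pigeonhole principle alone does not give vertices with close outcomes. The next lemma obtains them after a small displacement. The proof collects directions along which outcomes can be corrected by short moves. Whenever these corrections do not suffice, a new independent direction is found, and this can happen at most $\ell$ times.

**Lemma 2.** Let $\kappa\ge1$, $0<\varepsilon<1$, $\eta:=\varepsilon/(600\kappa^6\ell)$ and $\gamma:=\eta^{-2}$. Let $f:T_n\to\mathbb R^\ell$ be continuous and $\kappa$–regular on $T_n$. Then there are a set $I$ of at least $n(5\gamma^4)^{-\ell(2\ell+1)}$ indices and points $x^i\in T_n$ such that

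$$\|x^i-e^i\|\le\varepsilon,\qquad d(x^i,x^k)\le\varepsilon,\qquad\forall i,k\in I.$$

**Proof.** Diameters refer to $d$. A ball of radius $D$ in $\mathbb R^\ell$ is covered by at most $(1+4N)^\ell$ balls of radius $D/(2N)$. Hence, for $1\le N\le\gamma^4$, a finite family of diameter at most $D$ has a subfamily of diameter at most $D/N$ which retains a fraction at least $(5\gamma^4)^{-\ell}$ of the indices. We call this operation an *extraction*.

For $x,y,z\in T_n$, write $z-y=(z-x)-(y-x)$. From (3.1) and the triangle inequality for $d$ we get

$$\kappa^{-2}\|A_y(z-y)\|-3\kappa(1+d(x,y))\ \le\ \|A_x(z-y)\|\ \le\ \kappa^2\|A_y(z-y)\|+3\kappa^2(1+d(x,y)).\tag{3.4}$$

A *cluster of order $j$* consists of a nonempty family $(y^i)_{i\in I}$, a linear map $V:\mathbb R^j\to\mathbb R^n$ and a number $R\ge\gamma^2$, such that:

(a) $y^i+Vt\in T_n$ for $i\in I$ and $\|t\|\le1$;

(b) the family has diameter at most $R/\gamma^2$;

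(c) one member $y^*$ satisfies $\|A_{y^*}Vt\|=R\|t\|$ for all $t$.

By (c), $j\le\ell$. The vertices form a cluster of order 0, with $R$ large enough. Given a cluster of order $j$, we will either stop or construct one of order $j+1$.

*Step 1: correction.* Applying (3.4) with $y=y^*$, $z=y^*+Vt$, $\|t\|=1$, we find

$$\frac R{2\kappa^2}\|t\|\le\|A_xVt\|\le2\kappa^2R\|t\|\quad\forall t,\qquad\text{whenever } d(x,y^*)\le\eta R.\tag{3.5}$$

Choose vectors $t_i$, with $\|t_i\|\le1$, which minimize

$$\operatorname{diam}\,(y^i+Vt_i)_{i\in I}+\frac R\gamma\max_i\|t_i\|.\tag{3.6}$$

Set $x^i:=y^i+Vt_i$, and let $\delta$ be the diameter of $(x^i)$. Comparison with $t_i=0$ gives $\delta\le R/\gamma^2$ and $\|t_i\|\le1/\gamma$. Hence $\|x^i-y^i\|\le2/\gamma$, and $x^i+Vt\in T_n$ for $\|t\|\le1/2$. By (3.1) and (3.5) at $y^i$,

$$d(x^i,y^*)\le\kappa(1+2\kappa^2R/\gamma)+R/\gamma^2\le\eta R,$$

so (3.5) holds at every $x^i$. If $\delta\le\gamma^3$ we stop. Suppose that $\delta>\gamma^3$.

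*Step 2: a new direction.* Extract a subfamily $(x^i)_{i\in I'}$ of diameter at most $\eta\delta$. Fix $k\in I'$ and write $A:=A_{x^k}$. We claim that, for some $m\in I$,

$$\|A(x^m-x^k+Vt)\|\ge\frac\delta{8\kappa},\quad\forall t\in\mathbb R^j.\tag{3.7}$$

Ab absurdo, suppose that this fails for all $m$, and let $t'_m$ minimize the left–hand side. Then $-AVt'_m$ is an orthogonal projection of $A(x^m-x^k)$, so its norm is at most $2\kappa\delta$. By (3.5), $\|t'_m\|\le4\kappa^3\delta/R\le1/2$. By (3.1), $d(x^k,x^m+Vt'_m)\le\kappa+\delta/8\le\delta/4$.

Replace every $t_m$ with $t_m+t_m'$. The first term of (3.6) decreases by at least $\delta/2$, while the second increases by at most $4\kappa^3\delta/\gamma<\delta/2$. This contradicts minimality and proves the claim.

With $m$ as in (3.7), set $U(t,s):=\frac12Vt+s(x^m-x^k)$. If $(t,s)\in\mathbb R^{j+1}$ is a unit vector with $s\ge0$, then

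$$x^k+U(t,s)\in T_n,\qquad\|AU(t,s)\|\ge\frac\delta{16\kappa}.\tag{3.8}$$

The point is indeed a convex combination of $x^k+\frac12Vt$ and $x^m+\frac12Vt$. For $s\ge1/2$ the inequality follows from (3.7). For $s<1/2$ we have $\|t\|>1/2$, and (3.5) bounds the norm from below by $R/(8\kappa^2)-\kappa\delta\ge\delta$.

*Step 3: the new cluster.* For $i\in I'$ set

$$z^i:=(1-2\eta)x^i+\eta x^k+\eta x^m.$$

Then $\|z^i-x^i\|\le4\eta$. Moreover, $\|A(z^i-x^k)\|\le\kappa(1+\eta\delta)+\eta\kappa(1+\delta)\le4\kappa\eta\delta$, so that $d(z^i,x^k)\le5\kappa^2\eta\delta$. By (3.4) and (3.8),

$$\|A_{z^i}U(t,s)\|\ge\frac\delta{16\kappa^3}-18\kappa^3\eta\delta\ge\frac\delta{32\kappa^3}\tag{3.9}$$

for unit vectors with $s\ge0$, and hence for all unit vectors.

For $\|(t,s)\|\le1$, the point $z^i+\frac\eta2U(t,s)$ belongs to $T_n$. In fact, it is the midpoint of $z^i+\frac\eta2Vt$ and $z^i+\eta s(x^m-x^k)$, which both belong to $T_n$.

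Put $R':=\eta\delta/(64\kappa^3)\ge\gamma^2$. The family $(z^i)$ has diameter at most $640\kappa^5R'$. Extract a subfamily of diameter at most $R'/\gamma^2$, and let $z^*$ be one of its members. By (3.9), the singular values of $\frac\eta2A_{z^*}U$ are at least $R'$. Hence there is a linear map $P$ of $\mathbb R^{j+1}$, with $\|P\|\le1$, such that $V':=\frac\eta2UP$ fulfils (c) at $z^*$ with the constant $R'$. We have obtained a cluster of order $j+1$.

Since the order cannot exceed $\ell$, the process stops after at most $2\ell$ extractions. By then each point has moved by at most $(\ell+1)(2/\gamma+4\eta)\le\varepsilon$. One more extraction reduces the diameter from at most $\gamma^3$ to at most $\varepsilon$. □

**Theorem 2.** There is an absolute constant $c$ such that, if $0<\varepsilon\le1/2$ and $n\ge(\varepsilon p_0)^{-c\ell^2}$, then

$$\omega_p(f)\ge1-\varepsilon,\quad\forall f\in\mathcal F_\ell(T_n).$$

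In particular, for fixed $\ell$ and $p$, we have $\lim_{n\to\infty}\inf_{\mathcal F_\ell(T_n)}\omega_p=1$.

**Proof.** We may assume $\omega_p(f)\le1$. Put $\sigma:=\varepsilon/8$. By Lemma 1, the map $x\mapsto f((1-\sigma)x+\sigma\bar e)$ is $\kappa$–regular on $T_n$ with $\kappa=9\ell/(\sigma p_0)^2$. Apply Lemma 2 to it, with $\sigma$ in place of $\varepsilon$.

Since $\ell\le1/p_0$, the number $5\gamma^4$ is bounded by a fixed power of $1/(\varepsilon p_0)$. So, if $c$ is large enough, we obtain $N\ge1/\sigma$ indices $i$ and points $z^i\in T_n$ with $\|z^i-e^i\|\le2\sigma$ and $\|f(z^i)-f(z^k)\|\le\sigma$. Their mean $\bar z$ satisfies

$$\frac1N\sum_i\|z^i\|^2-\|\bar z\|^2=\frac1{2N^2}\sum_{i,k}\|z^i-z^k\|^2\ge\frac{1-\sigma}2(\sqrt2-4\sigma)^2\ge1-7\sigma.$$

By the convexity of $f-\|\cdot\|^2\mathbf 1$, for any one of the points $z^k$,

$$f(\bar z)\le\frac1N\sum_if(z^i)-(1-7\sigma)\mathbf 1\le f(z^k)-(1-\varepsilon)\mathbf 1.$$

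Thus $\omega_p(f)\ge1-\varepsilon$. The limit follows because $\|x\|^2\mathbf 1$ has width $1-1/n$. □

**Remark 1.** With equal weights, a width of at most $1/2$ on $T_n$ requires a number of objectives of order at least $\sqrt{\log n/\log\log n}$. By Theorem 1(i) and (2.4), a number of order $\log n$ suffices, since $T_n\subset Q_n$. We have not determined the exact order.

## 4. COMPLETELY EFFICIENT PROBLEMS ON THE SIMPLEX

Now, let us drop strong convexity and ask how accurately the outcome of a completely efficient problem can locate a feasible point. A first limit is topological.

**Proposition 1.** If $n>\ell$ and $f:T_n\to\mathbb R^\ell$ is continuous, then $\rho(f)^2\ge4/(\ell+1)$.

**Proof.** By the topological Radon theorem [1], a continuous map from a simplex with $\ell+1$ vertices into $\mathbb R^{\ell-1}$ identifies two points of disjoint faces. Apply it to $f$, taken modulo $\mathbb R\mathbf 1$, on a face of $T_n$. We find $x,y$ with $f(y)-f(x)\in\mathbb R\mathbf 1$, so that their outcomes are comparable. Their supports are disjoint, with sizes $a,b$ satisfying $a+b\le\ell+1$. Hence $\|x-y\|^2\ge1/a+1/b\ge4/(\ell+1)$. □

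To approach this bound we will encode quantiles of the probability vector $x$. The level sets of a quantile are bounded by nonparallel hyperplanes. As de Finetti showed [4], such a family need not come from a convex function, although convex preferences can be approximated by those which do [9]. We use the classical exponential rescaling for this approximation. The additional difficulty is to obtain complete efficiency exactly, and it is overcome by combining three functions.

Put $x_j:=0$ for $j\notin\{1,\dots,n\}$, and $s_j(x):=\sum_{k\le j}x_k$ for $j\in\mathbb Z$. Gradients are identified with linear forms.

**Lemma 3.** Let $\alpha\in\mathbb R$, $\delta>0$ and $h_j(x):=\alpha-\delta j-s_j(x)$. There are convex $C^\infty$ functions $\varphi_1,\varphi_2,\varphi_3$ on a neighbourhood of $T_n$ such that, at every $x\in T_n$:

(i) $\theta_1\nabla\varphi_1(x)+\theta_2\nabla\varphi_2(x)+\nabla\varphi_3(x)=0$ for some $\theta_1,\theta_2>0$;

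(ii) the span of $\nabla\varphi_1(x),\nabla\varphi_2(x)$ contains $s_j$ if $h_j(x)=0$, and contains both $s_j$ and $s_{j+1}$ if $h_j(x)>0>h_{j+1}(x)$.

**Proof.** Choose $C^\infty$ functions $a,b$ on $[0,1]$ as follows. The function $a$ is nondecreasing, equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. The function $b$ is positive on $]0,1[$, vanishes with all its derivatives at 0 and 1, and satisfies $|b|,|b'|\le\delta/12$. Set $a_1:=a-b$, $a_2:=a+b$, $a_3:=a$. For $\tau=j+u$, with $j\in\mathbb Z$ and $u\in[0,1]$, define

$$H_i(\tau,x):=\alpha-\delta\tau-s_j(x)-a_i(u)x_{j+1},\qquad i=1,2,3.$$

These functions are $C^\infty$, and affine in $x$. For $x$ in a small convex neighbourhood of $T_n$ we have $\partial_\tau H_i\le-\delta/2$, and the first two $\tau$–derivatives are bounded. For a large $\Lambda>0$ set

$$\varphi_i(x):=\max_{\tau\in\mathbb R}e^{\Lambda\tau}\Big[\frac\delta\Lambda+H_i(\tau,x)\Big],\ \ i=1,2;\qquad\varphi_3(x):=\max_{\tau\in\mathbb R}e^{-\Lambda\tau}\Big[\frac\delta\Lambda-H_3(\tau,x)\Big].\tag{4.1}$$

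The $\tau$–derivative of the $i$–th maximand is a positive multiple of

$$E_i(\tau,x):=H_i(\tau,x)\pm\frac{\delta+\partial_\tau H_i(\tau,x)}\Lambda,$$

with the plus sign for $i=1,2$ and the minus sign for $i=3$. If $\Lambda$ is large, $\partial_\tau E_i\le-\delta/4$. Hence each maximum is attained at the unique zero $\tau_i(x)$ of $E_i$, which is smooth by the Implicit Function Theorem. So $\varphi_i$ is $C^\infty$, and it is convex as a maximum of affine functions.

If $\tau_i(x)=j+u_i$, then $\nabla\varphi_i(x)$ is a multiple of the form

$$s_j+a_i(u_i)\,x_{j+1},\tag{4.2}$$

with a negative factor for $i=1,2$ and a positive one for $i=3$.

At the integers, $\partial_\tau H_i=-\delta$, so that $E_i(j,x)=h_j(x)$ for all three $i$. If $h_j(x)=0$, then all $\tau_i(x)$ equal $j$, and (i), (ii) follow from (4.2). In the remaining case, $h_j(x)>0>h_{j+1}(x)$ for some $j$, and $\tau_i(x)=j+u_i$ with $0<u_i<1$ for all $i$. It is then enough to prove

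$$a_1(u_1)<a_3(u_3)<a_2(u_2).\tag{4.3}$$

Indeed, (4.3) makes the third form (4.2) a strict convex combination of the first two, whose span contains $s_j$ and $x_{j+1}$.

Let $j+v_i$ be the zero of $H_i(\cdot,x)$. Then $0<v_i<1$ and

$$\delta v_i+a_i(v_i)x_{j+1}=h_j(x),\qquad i=1,2,3.\tag{4.4}$$

We have $u_i-v_i=O(1/\Lambda)$, uniformly on $T_n$. We also have $|v_i-v_3|\le1/12$, because $|H_i-H_3|\le\delta/12$ and $\partial_\tau H_3\le-\delta$ on $T_n$.

If $v_3<1/6$, then all $u_i$ lie in $]0,1/3[$ for large $\Lambda$. There $a$ is constant, and (4.3) follows from $b>0$. The case $v_3>5/6$ is analogous.

Finally, let $1/6\le v_3\le5/6$ and put $D:=a_2(v_2)-a_3(v_3)$. By (4.4), $v_2-v_3=-Dx_{j+1}/\delta$. By the Mean Value Theorem, $D=b(v_2)+a'(\xi)(v_2-v_3)$ for some $\xi$. Therefore

$$D=\frac{b(v_2)}{1+a'(\xi)x_{j+1}/\delta}\ge\frac{\min_{[1/12,\,11/12]}b}{1+\max a'/\delta}>0.$$

The same computation gives the same bound for $a_3(v_3)-a_1(v_1)$. The bound is independent of $x$ and $\Lambda$, so (4.3) holds for large $\Lambda$. □

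**Theorem 3.** Let $q:=\lceil\ell/2\rceil$ and $\mu>1/q$. For every $n$ there is a map $\varphi:T_n\to\mathbb R^\ell$, with convex $C^\infty$ components, such that:

(i) every $y\in T_n$ minimizes $\langle\theta,\varphi\rangle$ on $T_n$ for some $\theta\in\operatorname{int}\mathbb R^\ell_+$, so that the VOP is completely efficient;

(ii) $\varphi(x)\le\varphi(y)$ implies $\|x-y\|^2\le2\mu$ and $\|y\|^2-\|x\|^2\le\mu$.

Consequently, if $\ell$ is odd and $n>\ell$, the infimum of $\rho$ over the continuous, convex, completely efficient problems on $T_n$ with $\ell$ objectives equals $2/\sqrt{\ell+1}$.

**Proof.** If $q=1$, take $\varphi=0$. Otherwise, let $\delta:=(\mu-1/q)/n$. For $r=1,\dots,q-1$, let $\varphi^r_1,\varphi_2^r,\varphi_3^r$ be given by Lemma 3 with $\alpha=r/q$. The components of $\varphi$ are the $2q-1$ functions

$$\varphi_1^1,\ \varphi_2^1,\ \dots,\ \varphi_1^{q-1},\ \varphi_2^{q-1},\ \ \sum_r\varphi_3^r,$$

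the last being repeated if $\ell$ is even. Summing the relations of Lemma 3(i), we find for each $y$ a vector $\theta\in\operatorname{int}\mathbb R^\ell_+$ with $\theta^T\varphi'(y)=0$. This proves (i).

Let $\varphi(x)\le\varphi(y)$. By convexity, $\varphi'(y)(x-y)\le0$, and multiplication by $\theta$ shows that $\varphi'(y)(x-y)=0$. Consider

$$J:=\{j\in\{0,\dots,n\}:s_j(x)=s_j(y)\},$$

which contains 0 and $n$. We claim that consecutive elements $j<j'$ of $J$, with $j'\ge j+2$, satisfy $s_{j'}(y)-s_j(y)\le\mu$.

Ab absurdo, suppose not. Then the interval $]s_j(y)+n\delta,\ s_{j'}(y)[\ \subseteq\ ]0,1[$ is longer than $1/q$, and contains some $r/q$ with $0<r<q$. For this value of $\alpha$ we have $h_j(y)>0>h_{j'}(y)$. So either $h_k(y)=0$ with $j<k<j'$, or $h_k(y)>0>h_{k+1}(y)$ with $j\le k<j'$. By Lemma 3(ii), $J$ contains $k$ in the former case, and both $k$ and $k+1$ in the latter. In either case it has an element strictly between $j$ and $j'$, a contradiction.

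Thus $J$ divides the coordinates into blocks, on each of which $x$ and $y$ have the same mass. They agree on the blocks with one element. The masses $m_B$ of the other blocks are at most $\mu$, so $\sum m_B^2\le\mu$. Since $\|x-y\|^2\le2\sum m_B^2$ and $\|y\|^2-\|x\|^2\le\sum m_B^2$, we obtain (ii).

For odd $\ell$ we have $2/q=4/(\ell+1)$, and the last claim follows from Proposition 1. □

## 5. THE WEAK CASE

By Theorem 1, on symmetric sets the infima of $\omega_0$ and $\omega_p$ differ at most by a factor 2. On the simplex they behave differently.

**Theorem 4.** For every $n>\ell$,

$$\frac1{\ell+1}\le\inf_{\mathcal F_\ell(T_n)}\omega_0\le\frac1{\lceil\ell/2\rceil}.$$

**Proof.** Let $f\in\mathcal F_\ell(T_n)$ and $f(x)\le f(y)$. Then $f(\frac{x+y}2)\le f(y)-\frac14\|x-y\|^2\mathbf 1$. Hence $\omega_0(f)\ge\rho(f)^2/4$, and Proposition 1 gives the lower bound.

For the upper bound, take $\mu$ and $\varphi$ as in Theorem 3, and set $f^M:=\|\cdot\|^2\mathbf 1+M\varphi\in\mathcal F_\ell(T_n)$, with $M>0$. Choose $x_M,y_M$ such that

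$$f^M(y_M)-f^M(x_M)\ge\omega_0(f^M)\mathbf 1\ge0.\tag{5.1}$$

Multiplying (5.1) by the vector $\theta$ associated with $y_M$, we get $\omega_0(f^M)\le\|y_M\|^2-\|x_M\|^2$. Moreover, (5.1) implies $\varphi(x_M)\le\varphi(y_M)+\mathbf 1/M$. So every cluster point $(x,y)$, as $M\to\infty$, satisfies $\varphi(x)\le\varphi(y)$. By Theorem 3(ii), $\limsup_M\omega_0(f^M)\le\mu$, and $\mu$ is any number greater than $1/\lceil\ell/2\rceil$. □

**Remark 2.** Because of Theorems 2 and 4, on a large simplex the ratio between the infima of $\omega_p$ and $\omega_0$ is of order $\ell$. On $Q_n$, by Theorem 1 and (2.4), even $\omega_0$ stays above an absolute positive constant as long as $\ell\le\log n$. On its facet $T_n$, the number of objectives needed to make $\omega_0$ small is bounded independently of $n$.

## 6. SOME REMARKS ON ANALYTIC AND PIECEWISE AFFINE PROBLEMS

The functions (4.1) are smooth but are built from nonanalytic ones. The next proposition shows that this is unavoidable. Its differentiable part uses the argument on flat directions familiar from the theory of developable hypersurfaces [8].

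**Proposition 2.** Let $f:K\to\mathbb R^\ell$ have continuous convex components, and let the VOP be completely efficient. Assume one of the following:

(a) $f$ is real analytic on $\operatorname{ri}K$;

(b) $f$ is piecewise affine, with finitely many pieces;

(c) $\ell=2$ and $f$ is $C^2$ on $\operatorname{ri}K$.

Then $f$ depends on at most $\ell-1$ linear forms. In particular, $\rho(f)\ge c_{\ell-1}(K)$.

**Proof.** We work in the affine hull of $K$. Let $y\in\operatorname{ri}K$ be a point of differentiability. The rank of $f'(y)$ is at most $\ell-1$, since otherwise some direction would decrease all the objectives. If $f'(y)v=0$, convexity gives $f(y+tv)\ge f(y)$, and complete efficiency then gives

$$f(y+tv)=f(y)\quad\text{whenever } y+tv\in K.\tag{6.1}$$

Suppose that $f$ is $C^2$ and that $f'$ has constant rank on a connected open set. Let $\Pi(y)$ be the orthogonal projector onto $\ker f'(y)$. The Hessians are positive semidefinite, so (6.1) yields $\nabla^2f_i\,\Pi=0$. Differentiating $f'\Pi=0$ in any direction, we get $f'\dot\Pi=0$, that is, $\dot\Pi=\Pi\dot\Pi$. By symmetry, $\dot\Pi=\Pi\dot\Pi\Pi$, which vanishes because $\Pi^2=\Pi$. Hence the kernel is a constant subspace $L$.

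In case (a), apply this near a point of maximal rank. By analyticity, the derivatives along $L$ vanish on all of $\operatorname{ri}K$. In case (c), either $f'$ vanishes somewhere and $f$ is constant by (6.1), or the rank is 1 throughout $\operatorname{ri}K$.

In case (b), take two cells with a common facet and Jacobians $G,G'$, and let $Gv=0$. If $v$ is parallel to the facet, then $G'v=Gv=0$. Otherwise some line with direction $v$ meets the interiors of both cells, and $G'v=0$ by (6.1). So all cells have the same kernel $L$.

In every case, by continuity, $f$ is constant on the sections of $K$ parallel to $L$. □

Every $v$ with $\sum v_k=0$ and $\sum|v_k|\le2$ is a difference of two points of $T_n$, so that $c_{\ell-1}(T_n)\ge c_\ell(Q_n)$. By (2.4), for the problems of Proposition 2 on $T_n$, the number $\rho$ stays above an absolute positive constant when $\ell\le\log n$. Theorem 3 makes it of order $\ell^{-1/2}$ for every $n$.

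The restriction $\ell=2$ in (c) is sharp. Take the three functions of Lemma 3 with $\alpha=1/2$ and $n\delta<1/2$. For $0<j<n$, the hyperplane $h_j=0$ meets $\operatorname{ri}T_n$, and there the gradients are nonzero multiples of $s_j$. This completely efficient problem therefore depends on all the $n-1$ variables of the simplex.

The exact constant in Theorem 4 remains open, as does the extension of Theorems 2–4 to other ordering cones.
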